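\documentclass[10pt,journal,compsoc]{IEEEtran}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\OPT}{\textsf{OPT}}
\newcommand{\ALG}{\textsf{ALG}}
\newcommand{\PPM}{\textsf{PPM-Cell}}

\begin{document}

\title{Online Path Selection with Arbitrary Capacities: Tight Ratios on Lines and a Threshold in the Minimum Path Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Users with small bandwidth requests arrive online at a line network. Their paths have between $m$ and $M$ edges, and their value densities lie in $[1,\bar p]$. Let $L=\ln(M\bar p/m)$. We give a posted-price mechanism that is $O(1+L)$-competitive for arbitrary edge capacities, which is order-optimal. Earlier guarantees grow with the spread of the capacities or with $M$ itself. We then study the leading constant as $L\to\infty$, for sufficiently small requests and worst-case lines. The optimal ratio is $(1+o(1))L$ if and only if $\ln m=o(L)$, and it is $(2+o(1))L$ if and only if $\ln m=\omega(L)$. In between, we determine its distances from $L$ and from $2L$ up to constant factors and an additive $O(\ln L)$. The lower bounds hold for randomized algorithms. For the class of networks in which any path of $m$ edges passes through at most $b<m$ junctions, the optimal ratio for small requests is $\Theta(1+L+\ln(b+1))$.
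\end{abstract}
}

\maketitle
\IEEEdisplaynontitleabstractindextext

\IEEEraisesectionheading{\section{Introduction}\label{sec:introduction}}

\IEEEPARstart{L}{inks} in a communication network rarely have equal capacities. A single route may cross a thin access link and a backbone link that is wider by orders of magnitude. An operator who sells bandwidth to self-interested users must price such routes without knowing who will arrive next. Competitive analysis measures how much social welfare this lack of foresight can cost.

Cao, Yu, Tan and Tsang~\cite{cao} asked how this loss depends on path lengths and topology. In their model, paths have between $m$ and $M$ edges and value densities lie in $[1,\bar p]$. Their main theorem states that, on a line with small requests, exponential edge prices achieve the ratio
\begin{equation}\label{eq:old}
\max\Big\{O(\ln M\bar p),\ O\Big(\beta\ln\Big(\frac{M\bar p}{2m\beta}+1\Big)\Big)\Big\},
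\end{equation}
where $\beta$ is the largest capacity divided by the smallest. With identical capacities, the dependence improves to a logarithm of $M\bar p/m$~\cite{sun,cao}.

The difference can be large. Subdividing every edge multiplies $m$ and $M$ by the same factor, so it increases \eqref{eq:old} while leaving $M\bar p/m$ unchanged. This suggests two questions. \textit{Does the benefit of a minimum path length survive when capacities are arbitrary? And once $M\bar p/m$ is fixed, does $m$ matter at all?} We answer both affirmatively. The order of the optimal ratio depends only on $M\bar p/m$, while its leading constant moves from one to two as $m$ grows.

\subsection{Related Work}
\textbf{Online Routing and Knapsack.} Exponential edge prices go back to Awerbuch, Azar and Plotkin~\cite{aap}, and we use the primal-dual style of analysis of Buchbinder and Naor~\cite{bn}. These methods give a ratio logarithmic in $M\bar p$ on every network. Sun et al.~\cite{sun} proved matching bounds of order $\ln(M\bar p/m)$ for the knapsack problem with departures, which covers lines with identical capacities. Cutting the line into blocks is part of the analysis in~\cite{cao}. Here blocks are part of the mechanism.

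\textbf{Reusable Resources.} Leading constants are known when the line represents time, the capacity is constant, and requests arrive in the order of their left endpoints. In our notation, Ekbatani et al.~\cite{ekbatani} obtain $L+O(\ln L)$ for large capacities, where $L=\ln(M\bar p/m)$, with a lower bound that matches the first term. Chen et al.~\cite{chen} improve the second term and allow rewards to drift. We borrow from~\cite{ekbatani} the device of multiplying an exponential price by a small factor. Our lower bound shows that the constant one does not extend to arbitrary arrival orders.

\textbf{Interval Selection and Unsplittable Flow.} Intervals arriving in any order are studied in~\cite{bhs,bk}, and Bayesian pricing of intervals in~\cite{cmt}. Our adversary repeatedly narrows a set of heavily loaded edges. This resembles the stacking construction of Bachmann, Halld\'orsson and Shachnai~\cite{bhs}, which yields a factor of two for unit intervals. From offline unsplittable flow we take the observation that a little spare capacity on an edge absorbs all requests with much smaller bottlenecks; see Bonsma, Schulz and Wiese~\cite{bsw}.

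\textbf{Online Learning.} Our prices track the most loaded edge of a group by exponential weights~\cite{fs}. Locating that edge from prefixes and suffixes is akin to learning a threshold, where binary search forces logarithmically many mistakes~\cite{littlestone}. This is how $\ln m$ enters our bounds.

\subsection{Contributions and Paper Organization}
All upper bounds assume small requests, with explicit conditions given in the theorems.

First, we replace \eqref{eq:old} by $O(1+L)$ for all capacities (Theorem~\ref{thm:line}). A new mechanism is needed, because no choice of the parameter in the mechanism of~\cite{cao} achieves this (Proposition~\ref{prop:old}).

Second, we locate the optimal ratio $\alpha^*$ on lines between $L$ and $2L$ (Corollary~\ref{cor:main}). With $\sigma=(\ln m)/L$, and up to additive terms $O(\ln L)$,
\begin{align*}
\alpha^*-L&=\Theta\big(L\min\{\sigma,1\}\big),\\
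2L-\alpha^*&=\Theta\Big(L\,\frac{\ln(2+\sigma)}{2+\sigma}\Big).
\end{align*}
We do not determine the exact leading constant for a fixed $\sigma\in(0,\infty)$.

Third, we extend the order-optimal bound to networks with a given density of junctions (Theorems~\ref{thm:tree} and~\ref{thm:treelower}).

Section~\ref{sec:system} presents the model and the mechanism, followed by the upper and lower bounds. Section~\ref{sec:conclusions} concludes.

\section{System Description and Results}\label{sec:system}
We use the model of~\cite{cao} without system-level costs. The network is known in advance. Edge $e$ has capacity $C_e>0$, and $C_{\min}=\min_e C_e$. A line with separate capacities in its two directions is treated as two lines.

(\textbf{Arrival Instance}) Agent $i$ has a private value $v_i$, a rate $r_i>0$, and a set $\mathbb P_i$ of simple paths. On arrival she is either rejected or routed in full on one of these paths. Decisions are final, and the load of an edge may not exceed its capacity.

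\begin{assumption}[Small Request Size]
Every agent has $r_i\le\epsilon$.
\end{assumption}
\begin{assumption}[Bounded Path Length]
Every $P\in\mathbb P_i$ has $m\le|P|\le M$.
\end{assumption}
\begin{assumption}[Bounded Value Density]
Every $P\in\mathbb P_i$ has $v_i/(r_i|P|)\in[1,\bar p]$.
\end{assumption}

The welfare is the total value of the routed agents. An algorithm is $\alpha$-competitive if $\OPT(I)\le\alpha\,\mathbb E[\ALG(I)]$ on every instance $I$ satisfying the assumptions. Throughout,
\[
U=\frac{M\bar p}{m},\qquad L=\ln U,
\]
and, when $L>0$,
\[
\sigma=\frac{\ln m}{L},\qquad g(\sigma)=\frac{\ln(2+\sigma)}{2+\sigma}.
\]
All hidden constants are absolute.

\subsection{Posted-Price Mechanism}
Our mechanism prices groups of nearby edges with similar capacities. It has an accuracy parameter $\eta\in(0,1/6]$.

(\textbf{Blocks}) A subset of an ordered set is \emph{anchored} if it is the union of a prefix and a suffix, either of which may be empty. An \emph{$h$-partition}, for $h\ge1$, divides the edges into ordered \emph{blocks} of at most $m$ edges so that every simple path $P$ with $|P|\ge m$
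\begin{itemize}
\item meets each block in an anchored set, and
\item meets at most $h|P|/m$ blocks.
\end{itemize}
If $Z$ is any subset of a block, then $P\cap Z$ is anchored in $Z$. In particular, a path that meets $Z$ contains its first or its last edge.

(\textbf{Cells}) The \emph{class} of edge $e$ is $\lfloor\log_{1+\eta}(C_e/C_{\min})\rfloor$. A \emph{cell} is the set of edges of one class in one block. For a cell $S$ of class $j$, put $\underline C_S=(1+\eta)^jC_{\min}$. Its capacities lie in $[\underline C_S,(1+\eta)\underline C_S)$.

Let $K=\lceil\log_{1+\eta}(1/\eta)\rceil$. A path $P$ is \emph{charged} in a cell $S$ of block $B$ if it meets $S$ and the class of $S$ exceeds the smallest class in $P\cap B$ by at most $K$. Thus $P$ is charged in at most
\begin{equation}\label{eq:K}
K+1\le\frac{2\ln(1/\eta)}{\eta}+2\le\eta^{-2}
\end{equation}
cells of each block.

(\textbf{Pricing Rules}) Each cell $S$ runs its own copy of a pricing rule. The rule receives a sequence of \emph{steps} $(R,t)$, where $R\subseteq S$ is nonempty and anchored and $t>0$ is the length of the step. Let $X$ be the total length of the steps so far, and let $z_e$ be the total length of those with $e\in R$.

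The rule maintains a number $T$, initially $1$, and a \emph{quote} $f(Q)\ge0$ for each nonempty anchored $Q\subseteq S$. Let $A\in[1,2]$, $D\ge0$ and $0<\tau\le\eta$. The rule is \emph{$(A,D,\tau)$-valid} if the following hold whenever all steps have length at most $\tau$.
\begin{itemize}
\item[(R1)] At any time there is $y\in\mathbb R_{\ge0}^S$ with total $T-1$ such that, for each $Q$, the sum $\sum_{e\in Q}y_e$ is at least every quote made for $Q$ so far.
\item[(R2)] A step $(R,t)$ raises $T$ by at most $(1+\eta)t(f(R)+1)$, where $f(R)$ is the quote before the step.
\item[(R3)] If $e\in Q$, then $z_e\le A\ln\big(4(f(Q)+1)\big)+D$.
\end{itemize}
The first property supplies a dual solution, the second pays for it, and the third protects the capacities.

Given an $h$-partition and a valid rule, set
\begin{equation}\label{eq:gamma}
a=\frac{\eta^3m}{h},\qquad \gamma=A\ln\frac{5hU}{\eta^3}+D .
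\end{equation}
The mechanism is Algorithm~\ref{alg:cell}. Its prices are fixed before an agent acts, and it never asks for her value.

\begin{algorithm}
\caption{Posted-Price Mechanism with Cells (\PPM)}
\label{alg:cell}
\begin{algorithmic}[1]
\FOR{each arriving agent $i$}
\STATE Post the price $\lambda_i(P)=a\sum_S f_S(P\cap S)$ per unit rate, summed over the cells in which $P$ is charged.
\STATE The agent picks $P_i\in\arg\min_{P\in\mathbb P_i}\lambda_i(P)$.
\IF{$v_i>r_i\lambda_i(P_i)$}
\STATE Route the agent on $P_i$.
\STATE In each cell $S$ where $P_i$ is charged, make the step $\big(P_i\cap S,\ \gamma r_i/((1-3\eta)\underline C_S)\big)$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Main Results I: Capacity-Independent Guarantees of \PPM}

\subsubsection{Line Network}
Define
\[
\Lambda(\sigma)=
\begin{cases}
1+\sigma, & \sigma\le1/3,\\[2pt]
\dfrac{4}{1+\sqrt{1+1/\sigma}}, & \sigma>1/3.
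\end{cases}
\]
This is the minimum of $2(1+\kappa^2\sigma)/(1+\kappa)$ over $\kappa\in(0,1]$. It is attained at $\kappa=1$ in the first case and at $\kappa=\sqrt{1+1/\sigma}-1$ in the second. In particular, $\Lambda(\sigma)\le\min\{1+\sigma,2\}$.

\begin{theorem}\label{thm:line}
There is an absolute constant $c_0>0$ such that, on every line with arbitrary capacities, \PPM\ with a suitable rule respects all capacities and has competitive ratio at most
\begin{enumerate}
\item[(i)] $O(1+L)$, if $\epsilon\le c_0C_{\min}/(1+L)$;
\item[(ii)] $\Lambda(\sigma)L+O(\ln L)$, if $L\ge2$ and $\epsilon\le c_0C_{\min}/L^2$;
\item[(iii)] $\big(2-g(\sigma)/300\big)L+O(\ln L)$, if $L\ge2$ and $\epsilon\le c_0C_{\min}/L^4$.
\end{enumerate}
\end{theorem}

We first reduce the problem to a single cell and then construct two valid rules.

\begin{lemma}\label{lem:reduction}
Take an $h$-partition and an $(A,D,\tau)$-valid rule. If $\epsilon\le\tau C_{\min}/(2\gamma)$, then \PPM\ respects all capacities and is $\frac{(1+\eta)^3}{1-3\eta}\gamma$-competitive.
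\end{lemma}

\begin{proof}
Every step has length at most $2\gamma\epsilon/C_{\min}\le\tau$, so (R1)--(R3) apply. Also $\gamma\ge1$, and hence $\epsilon\le\eta C_{\min}$.

\emph{Capacities.} We bound the final load of an edge $e$ by induction on its class $j$. Let $S$ be its cell and $B$ its block.

Suppose that $z_e\ge\gamma$ at some time. By (R3), every $Q\ni e$ then has
\[
f(Q)\ge\frac{5hU}{4\eta^3}-1\ge\frac{hU}{\eta^3}.
\]
A path through $e$ that is charged in $S$ therefore costs at least $ahU/\eta^3=M\bar p$ per unit rate, and nobody buys it. So the agents charged in $S$ put a load of at most $(1-3\eta)\underline C_S+\epsilon\le(1-2\eta)\underline C_S$ on $e$.

Every other agent on $e$ uses an edge of the set $Z\subseteq B$ of edges of class at most $j-K-1$. She therefore uses the first or the last edge of $Z$. These two edges have capacity less than $(1+\eta)^{-K}\underline C_S\le\eta\underline C_S$, and by induction they are not overloaded. Such agents add at most $2\eta\underline C_S$, and nothing if $Z$ is empty. The load of $e$ is thus at most $\underline C_S\le C_e$.

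\emph{Welfare.} Let $u_i=\max\{0,v_i-r_i\lambda_i(P_i)\}$. Take the vectors $y$ given by (R1) at the end of the instance. For every $P\in\mathbb P_i$,
\[
v_i\le u_i+r_i\lambda_i(P)\le u_i+ar_i\sum_{e\in P}y_e .
\]
Summing over the agents and paths of an optimal solution gives
\begin{equation}\label{eq:dual}
\OPT\le\sum_iu_i+a(1+\eta)\sum_S\underline C_S(T_S-1).
\end{equation}

Put $\Gamma=(1+\eta)^2\gamma/(1-3\eta)\ge1$. The right side of \eqref{eq:dual} starts at zero, and rejected agents do not change it. Suppose agent $i$ is routed and is charged in $N_i$ cells. By (R2), she raises the second term by at most $\Gamma r_i(\lambda_i(P_i)+aN_i)$. By \eqref{eq:K},
\[
aN_i\le\frac{\eta^3m}{h}\cdot\frac{h|P_i|}{m}\cdot\eta^{-2}=\eta|P_i|\le\frac{\eta v_i}{r_i}.
\]
Since $u_i+r_i\lambda_i(P_i)=v_i$, her total contribution to \eqref{eq:dual} is at most $\Gamma(1+\eta)v_i$.
\end{proof}

The first rule places part of the dual mass on the two end edges of the cell. It spreads the rest according to exponential weights, which move slowly enough that no quote ever falls.

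\begin{lemma}\label{lem:smooth}
For each $\kappa\in(0,1]$ there is a valid rule with
\[
A=\frac{2}{1+\kappa},\qquad D=A\kappa^2\ln m,\qquad\tau=\eta .
\]
\end{lemma}

\begin{proof}
Let $n=|S|\le m$. Let $\theta$ be the distribution on $S$ with $\theta_e\propto\exp(z_e/\kappa)$, and let $q(u)=(1-\kappa)/2+\kappa u$. Define
\begin{align*}
T&=\exp\Big(\frac{1-\kappa}{2}X\Big)\Big(\frac1n\sum_{e\in S}\exp(z_e/\kappa)\Big)^{\kappa^2},\\
f(Q)&=(T-1)\,q(\theta(Q)).
\end{align*}
For any $Q\subseteq S$, put $F(Q)=Tq(\theta(Q))$. Then $F(Q)+F(S\setminus Q)=T$, and $F(Q)\le f(Q)+1$ whenever $Q$ is quoted.

Perform a step on $R$ continuously, so that $X$ and each $z_e$ with $e\in R$ grow at unit speed. Write $x=\theta(R)$ and $u=\theta(Q)$. Differentiation gives
\[
T'=Tq(x)=F(R),\qquad \kappa u'=\theta(Q\cap R)-ux,
\]
and hence
\begin{equation}\label{eq:mono}
F(Q)'=T\big[q(u)q(x)+\theta(Q\cap R)-ux\big].
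\end{equation}

We claim that \eqref{eq:mono} is nonnegative. If $u+x\le1$, then $ux\le(u+x)/4\le1/4$, so
\begin{align*}
q(u)q(x)&=\frac{(1-\kappa)^2}{4}+\frac{\kappa(1-\kappa)}{2}(u+x)+\kappa^2ux\\
&\ge\big[(1-\kappa)^2+2\kappa(1-\kappa)+\kappa^2\big]ux=ux .
\end{align*}
If $u+x>1$, the same inequality for $1-x$ and $1-u$ gives
\[
q(u)q(x)\ge q(1-x)q(1-u)\ge(1-x)(1-u).
\]
Together with $\theta(Q\cap R)\ge u+x-1$, this proves the claim.

(R1). The quote $f(Q)=(1-1/T)F(Q)$ never decreases, so it suffices to cover the current quotes. Put mass $\kappa(T-1)\theta_e$ on each edge $e$. Add $(1-\kappa)(T-1)/2$ on the first edge and the same amount on the last. Every nonempty anchored set contains an end edge, so its quote is covered.

(R2). Since $F(S\setminus R)$ never decreases, $F(R)'\le T'=F(R)$. Thus $F(R)$ grows by a factor of at most $\exp(s)$ in time $s$. The step raises $T$ by at most $\exp(t)-1\le(1+\eta)t$ times the initial value of $F(R)$.

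(R3). The weighted AM--GM inequality gives
\[
4q(\theta_e)\ge1-\kappa^2+\kappa^2\theta_e\ge\theta_e^{\kappa^2}.
\]
For $e\in Q$, we use $X\ge z_e$ to obtain
\begin{align*}
4(f(Q)+1)\ge T\theta_e^{\kappa^2}&=n^{-\kappa^2}\exp\Big(\frac{1-\kappa}{2}X+\kappa z_e\Big)\\
&\ge m^{-\kappa^2}\exp(z_e/A).\qedhere
\end{align*}
\end{proof}

The second rule saves a factor of order $\ln(1/\kappa)$ in $D$, which will match our lower bound. It holds part of the dual mass in reserve and commits it only when the weights are both concentrated and stable.

\begin{lemma}\label{lem:reserve}
For each $\kappa\in(0,1/64]$ there is a valid rule with
\[
A=\frac{2}{1+\kappa},\quad D=\frac{48A\kappa^2\ln m}{\ln(1/\kappa)},\quad\tau=\min\{\eta,\kappa^3\}.
\]
\end{lemma}

\begin{proof}
Put $\ell=\ln(1/\kappa)$ and $\nu=\ell/(96\kappa^2)$, so that $\nu\tau\le1$. With $n=|S|$, define
\begin{align*}
H&=-\ln\Big(\frac1n\sum_{e\in S}\exp\big(-\nu(X-z_e)\big)\Big),\\
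\theta_e&=\frac1n\exp\big(H-\nu(X-z_e)\big).
\end{align*}
Then $\theta$ is a distribution. The number $H$ starts at zero, never decreases, and satisfies
\begin{equation}\label{eq:H}
H\le\ln m+\nu(X-z_e)\qquad\text{for all }e\in S.
\end{equation}

Index the states by the number of steps made. State $i$ is \emph{calm} if $H_i-H_j\le\ell/4$ for all $j\le i$ with $X_i-X_j\le5\kappa$. A set $Q$ is \emph{favored} if the current state is calm and $\theta(Q)\ge1-\sqrt\kappa$. Let $q_Q=(1+\kappa)/2$ if $Q$ is favored, and $q_Q=(1-\kappa)/2$ otherwise.

The rule quotes $f(Q)=(T-1)q_Q$. A step $(R,t)$ multiplies $T$ by $\exp(tq_R)$, where $q_R$ is evaluated before the step.

(R1). Consider state $i$, and let $k\le i$ be the last calm state. It exists because state $0$ is calm. Let $e^*$ be a median of $\theta$ in state $k$. Put mass $(1-\kappa)(T_i-1)/2$ on each end edge, and add $\kappa(T_i-1)$ on $e^*$.

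One end edge covers every quote made for an unfavored set. It also covers every quote made in a state $j$ with $X_i-X_j>5\kappa$. Indeed, for such $j$,
\[
\frac{T_i}{T_j}\ge\exp\Big(\frac{5\kappa(1-\kappa)}{2}\Big)\ge\exp\Big(\frac{2\kappa}{1-\kappa}\Big)\ge\frac{1+\kappa}{1-\kappa},
\]
and so $(1-\kappa)(T_i-1)\ge(1+\kappa)(T_j-1)$.

It remains to consider a set $Q$ favored in a state $j$ with $X_i-X_j\le5\kappa$. Then $j\le k$ and $H_k-H_j\le\ell/4$. As $X-z_e$ never decreases, in state $k$ we have
\[
\theta(S\setminus Q)\le\sqrt\kappa\,\exp(\ell/4)=\kappa^{1/4}<1/2 .
\]
If $Q$ is a prefix or a suffix, it therefore contains $e^*$ as well as an end edge. Otherwise it contains both end edges. In both cases its mass is at least $(1+\kappa)(T_i-1)/2$.

(R2). A step raises $T$ by at most $(1+\eta)tq_RT$, and $q_RT\le f(R)+1$.

(R3). Let $Y$ be the total length of the steps $(R,t)$ in which $R$ was not favored. Then
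\[
\ln T=\frac{1+\kappa}{2}X-\kappa Y .
\]
There are two kinds of such steps. A step with $\theta(R)<1-\sqrt\kappa$ raises $H$ by
\[
-\ln\big[1-(1-\theta(R))(1-\exp(-\nu t))\big]\ge\sqrt\kappa\,\nu t/2 .
\]
So these steps have total length at most $2H/(\sqrt\kappa\,\nu)$.

The remaining steps start in states that are not calm. Let $t_i$ be the length of the step leaving state $i$, and let $j(i)$ be the first state $j$ with $X_i-X_j\le5\kappa$. The increment $H_{k+1}-H_k$ occurs in $H_i-H_{j(i)}$ only if $X_k<X_i\le X_k+5\kappa$. Summing over the steps made so far,
\[
\sum_it_i\big(H_i-H_{j(i)}\big)\le(5\kappa+\tau)H\le6\kappa H .
\]
A state that is not calm has $H_i-H_{j(i)}>\ell/4$. So the steps leaving such states have total length at most $24\kappa H/\ell$.

Combining the two bounds,
\[
\kappa Y\le\Big(2\sqrt\kappa+\frac14\Big)\frac H\nu\le\frac{H}{2\nu}.
\]
By \eqref{eq:H} and $X\ge z_e$,
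\[
\ln T\ge\frac{1+\kappa}{2}X-\frac{X-z_e}{2}-\frac{\ln m}{2\nu}\ge\frac{z_e-D}{A}.
\]
Finally, $4(f(Q)+1)\ge4q_QT\ge T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
Cut the line into consecutive blocks of $m$ edges, with the last block possibly shorter. A path $P$ with at least $m$ edges cannot lie strictly inside a block, and it meets at most $|P|/m+2\le3|P|/m$ blocks. This is a $3$-partition. We apply Lemma~\ref{lem:reduction} in each case. Its condition on $\epsilon$ will hold once $c_0$ is small enough.

(i) Use Lemma~\ref{lem:smooth} with $\eta=1/6$ and $\kappa=(1+\ln m)^{-1/2}$. Then $D\le2$, $\tau=1/6$ and $\gamma=O(1+L)$.

(ii) Use Lemma~\ref{lem:smooth} with $\eta=1/(3L)$ and the $\kappa$ that attains $\Lambda(\sigma)$. Then $\gamma=\Lambda(\sigma)L+O(\ln L)$ and $\tau=1/(3L)$. The ratio is $(1+O(\eta))\gamma=\gamma+O(1)$.

(iii) Let $\kappa=g(\sigma)/300\le1/64$. If $\kappa<1/L$, the claim follows from (ii). Otherwise use Lemma~\ref{lem:reserve} with $\eta=1/(3L)$, so that $\tau\ge1/(3L^3)$. Since $\ln(1/\kappa)\ge\frac12\ln(2+\sigma)$, we have $48\kappa\sigma/\ln(1/\kappa)\le96/300<1/3$. Therefore
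\[
\gamma\le\frac{2(1+\kappa/3)}{1+\kappa}L+O(\ln L)\le(2-\kappa)L+O(\ln L),
\]
and the ratio is again $\gamma+O(1)$.
\end{proof}

\begin{remark}
In part (i), both the ratio and the permitted relative request size $\epsilon/C_{\min}$ depend only on $M\bar p/m$. If $M/m$ and $\bar p$ are bounded, both are constants, whereas \eqref{eq:old} grows at least as $\ln M$.
\end{remark}

\subsubsection{Tree and General Networks}
A \emph{junction} of an undirected network is a node of degree at least three. For an integer $0\le b<m$, call the network \emph{$b$-branching} if every simple path of $m$ edges has at most $b$ junctions among its inner nodes. Lines and rings are $0$-branching, and every network is $(m-1)$-branching. Write $L_b=1+L+\ln(b+1)$.

\begin{theorem}\label{thm:tree}
On a $b$-branching network with arbitrary capacities, \PPM\ with a suitable rule respects all capacities and is $O(L_b)$-competitive, provided that $\epsilon\le c_0C_{\min}/L_b$ for a small absolute constant $c_0>0$.
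\end{theorem}

\begin{proof}
Split the network at its junctions, and open each component that is a cycle at an arbitrary node. Cut each resulting chain into consecutive blocks of $m$ edges and at most one shorter block. The inner nodes of a block have degree two.

Let $P$ be a simple path with $|P|\ge m$. A maximal run of its edges in a block must reach an end of the block, since otherwise the run would be all of $P$ and have fewer than $m$ edges. So $P$ meets each block in an anchored set.

Next, cover $P$ by at most $2|P|/m$ subpaths of $m$ edges. Junctions divide each subpath into at most $b+1$ pieces, and each piece meets at most three blocks. We thus have a $6(b+1)$-partition. The parameters used for Theorem~\ref{thm:line}(i) give $\gamma=O(L_b)$, and Lemma~\ref{lem:reduction} applies.
\end{proof}

\subsection{Main Results II: Lower Bounds and the Impact of Minimum Path Length}
Fix any $\epsilon>0$ and any $\alpha$-competitive algorithm, possibly randomized. Unless stated otherwise, all capacities in this subsection equal one.

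The \emph{worth} of a request is $v_i/(mr_i)$. Every worth in
\[
\mathcal W=\{1,\tfrac{m+1}{m},\dots,\tfrac Mm\}\cup[\tfrac Mm,U]
\]
is realized by an admissible length and density. For each $x\in[1,U]$, the set $\mathcal W$ meets $[x,x+1/m]$.

A \emph{batch} consists of identical requests for one path, each of rate at most $\epsilon$, with total rate one. We choose batches using only expected acceptances. The resulting instances therefore do not depend on the algorithm's random choices.

Let $G=\alpha\,\mathbb E[\ALG]/m$ on the sequence issued so far. The \emph{intake} of a batch is $\alpha$ times its expected accepted rate. The \emph{scaled load} of an edge is the total intake of the batches through it. We use three facts:
\begin{itemize}
\item a batch of worth $w$ and intake $z$ raises $G$ by $wz$;
\item $G\ge\OPT/m$ after every batch;
\item every scaled load is at most $\alpha$.
\end{itemize}

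\subsubsection{Line Network}

\begin{theorem}\label{thm:lower}
On a line with at least $2M+m$ edges of identical capacity, for every $\epsilon>0$ and $\delta\in(0,1/6]$, every randomized $\alpha$-competitive algorithm has
\[
\alpha\ge L-2+(1-6\delta)\min\Big\{L,\ \frac{\delta\ln(\delta m)}{4\ln(1/\delta)}\Big\}.
\]
\end{theorem}

The instance ends with the standard sequence of increasing values (see, e.g.,~\cite{bq}), which we need from an arbitrary starting state.

\begin{lemma}\label{lem:ladder}
Suppose that paths of all lengths in $[m,M]$ pass through edge $e$. A sequence with current value $G$ can be continued so that the scaled load of $e$ grows by at least $L-\ln(2\max\{G,2\})$.
\end{lemma}

\begin{proof}
Let $\bar G=\max\{G,2\}$. We may assume $\bar G<U$. Choose $w_1<\dots<w_J=U$ in $\mathcal W$ with gaps at most one and $w_1\in[\bar G,\bar G+1]$. Issue batches of these worths through $e$.

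Let $G_j$ be the value of $G$ after batch $j$, with $G_0=G$. Then $G_j\ge w_j$ for $j\ge1$, and $G_0\le w_1$. The total intake is
\begin{align*}
\sum_{j=1}^J\frac{G_j-G_{j-1}}{w_j}
&=\frac{G_J}{w_J}-\frac{G_0}{w_1}+\sum_{j=1}^{J-1}G_j\Big(\frac1{w_j}-\frac1{w_{j+1}}\Big)\\
&\ge\sum_{j=1}^{J-1}\frac{w_{j+1}-w_j}{w_{j+1}}\\
&\ge\int_{w_1}^U\frac{dx}{x+1}\ge\ln\frac{U}{2\bar G}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The bound is negative if $U<4/3$, so assume $U\ge4/3$. Define
\[
\Phi(G)=\int_0^G\frac{dx}{\max\{1,x/2\}} ,
\]
which equals $2+2\ln(G/2)$ for $G\ge2$. We maintain an interval $V$ of edges such that
\begin{equation}\label{eq:inv}
\text{each $e\in V$ has scaled load at least $(1-3\delta)\Phi(G)$.}
\end{equation}
Initially $G=0$, and $V$ consists of $m$ edges with at least $M$ further edges on each side.

\emph{One round.} Let $w=\max\{1,G/2\}$. A round is played as long as $|V|\ge1/\delta$ and $(1+2\delta)w\le U$. The first condition implies $1/m\le\delta$, so there are worths
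\[
w_1\in[w,(1+\delta)w],\qquad w_2\in[(1+\delta)w,(1+2\delta)w]
\]
in $\mathcal W$. Split $V$ into a right part $V_2$ with $\lceil\delta|V|\rceil$ edges and a left part $V_1$ with at least $(1-2\delta)|V|$ edges.

Issue a batch of worth $w_1$ whose path extends to the left from the split. The path contains $V_1$. Let $z_1$ be the intake and put $s_1=w_1z_1/w$.

\emph{Case 1: $s_1\ge\delta^2$.} Replace $V$ by $V_1$ and put $s=s_1$. The new $V$ has gained scaled load $z_1\ge s/(1+\delta)\ge(1-3\delta)s$.

\emph{Case 2: $s_1<\delta^2$.} Issue a batch of worth $w_2$ whose path extends to the right from the split. Let $z_2$ be its intake, put $s=s_1+w_2z_2/w$, and replace $V$ by $V_2$. The two paths are edge-disjoint, so
\[
G+sw\ge w_1+w_2\ge(2+\delta)w,
\]
where $G\le2w$ is the value before the round. Hence $s\ge\delta$ and $s_1\le\delta s$. The new $V$ has gained scaled load
\[
z_2\ge\frac{(1-\delta)s}{1+2\delta}\ge(1-3\delta)s .
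\]

In both cases $G$ grows by $sw$. For $x\ge G$ we have $w\le\max\{1,x/2\}\le w+(x-G)/2$. So the increase of $\Phi$ satisfies
\[
2\ln(1+s/2)\le\Delta\Phi\le s .
\]
The upper bound shows that \eqref{eq:inv} is preserved.

\emph{Progress.} In Case 1, $\Delta\Phi\ge0.9\delta^2$, and $\ln|V|$ falls by at most $-\ln(1-2\delta)\le3\delta$. In Case 2, $\Delta\Phi\ge0.9\delta$, and $\ln|V|$ falls by at most $\ln(1/\delta)$. As $\ln(1/\delta)\ge\ln6$, in both cases $\Delta\Phi$ is at least $\delta/(2\ln(1/\delta))$ times the fall of $\ln|V|$.

Each round shrinks $V$ and leaves it nonempty, so the rounds end. If they end with $|V|<1/\delta$, then $\Phi\ge\delta\ln(\delta m)/(2\ln(1/\delta))$. Otherwise $w>U/(1+2\delta)\ge1$, and $\Phi=2+2\ln w\ge2L$. In either case $\Phi/2$ is at least the minimum in the theorem.

\emph{Last phase.} Apply Lemma~\ref{lem:ladder} to an edge of $V$. Since $\ln(2\max\{G,2\})\le\ln4+\Phi/2$, the invariant \eqref{eq:inv} gives
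\begin{align*}
\alpha&\ge(1-3\delta)\Phi+L-\ln4-\Phi/2\\
&\ge L-2+(1-6\delta)\Phi/2.\qedhere
\end{align*}
\end{proof}

For a given line, take the infimum of the competitive ratio over all $\epsilon>0$ and all randomized online algorithms. Let $\alpha^*=\alpha^*(m,M,\bar p)$ be the supremum of this quantity over all lines and capacities.

\begin{corollary}\label{cor:main}
There are absolute constants $c_1,c_2>0$ such that, for $L\ge2$,
\begin{align*}
\alpha^*&\ge L+c_1L\min\{\sigma,1\}-3,\\
\alpha^*&\le L+L\min\{\sigma,1\}+O(\ln L),\\
\alpha^*&\ge 2L-c_2Lg(\sigma)-2,\\
\alpha^*&\le 2L-Lg(\sigma)/300+O(\ln L).
\end{align*}
Consequently, as $L\to\infty$, we have $\alpha^*/L\to1$ if and only if $\sigma\to0$, and $\alpha^*/L\to2$ if and only if $\sigma\to\infty$.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:line}(ii) and (iii). The first lower bound is Theorem~\ref{thm:lower} with $\delta=1/12$.

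For the second, suppose that $\sigma$ exceeds a large absolute constant, and take $\delta=8(\ln\sigma)/\sigma\in[1/\sigma,1/6]$. Then $\ln(\delta m)\ge\sigma L-\ln\sigma\ge\sigma L/2$, so the minimum in Theorem~\ref{thm:lower} equals $L$. This gives
\[
\alpha^*\ge2L-48L(\ln\sigma)/\sigma-2 .
\]
For the remaining $\sigma$, the value $g(\sigma)$ is bounded away from zero, and $\alpha^*\ge L-2$ suffices when $c_2$ is large.
\end{proof}

\begin{remark}
The lower bounds use identical capacities and allow randomization. The upper bounds allow arbitrary capacities and use deterministic posted prices. Hence, when $L\to\infty$ and $\sigma$ tends to $0$ or $\infty$, neither unequal capacities nor the restriction to posted prices changes the worst-case leading constant.
\end{remark}

We next show that the mechanism \textsf{PPM-PS} of~\cite{cao} cannot match Theorem~\ref{thm:line}(i). It prices edge $e$ at $\exp(\gamma\omega_e/C_e)-1$ per unit rate, where $\omega_e$ is the load. It admits an agent who fits and whose value exceeds the price of her path.

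\begin{proposition}\label{prop:old}
For $m\ge4$ there is a line with $\beta=3\ln m$ on which \textsf{PPM-PS} has competitive ratio at least $\min\{U,\log_2(m/2)\}$ for all $\gamma>0$ and $\epsilon>0$.
\end{proposition}

\begin{proof}
Take $M$ edges of capacity one, followed by $M-1$ edges of capacity $\beta$.

Suppose $\gamma\le\ln(m/2)$. Issue a batch of worth one on the $m$ edges starting with the last unit edge. Its price per unit rate never exceeds
\[
m/2-1+(m-1)(\exp(1/3)-1)<m,
\]
so the batch fills that edge. A subsequent batch of worth $U$ through the edge is rejected, and the ratio is at least $U$.

Suppose $\gamma>\ln(m/2)$. Issue a batch of worth one, with requests of rate $r$, on $m$ unit edges. The accepted rate is at most $(\ln2)/\gamma+r$. Letting $r\to0$ gives a ratio of at least $\gamma/\ln2$.
\end{proof}

For $m\ge2^{U+1}$, the ratio of \textsf{PPM-PS} is thus at least $U$, while that of \PPM\ is $O(1+\ln U)$.

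\subsubsection{Tree Network}
The dependence on $b$ in Theorem~\ref{thm:tree} is necessary. The proof attaches long branches to the halving construction of~\cite{aap}.

\begin{theorem}\label{thm:treelower}
For each $0\le b<m$ there is a $b$-branching tree with identical capacities on which every randomized algorithm has competitive ratio $\Omega(L_b)$, for every $\epsilon>0$.
\end{theorem}

\begin{proof}
Let $k=\lfloor\log_2(b+1)\rfloor$. Take a spine of $2^k\le m$ edges, and attach a branch of $M$ edges to the left endpoint of each spine edge. This tree has $2^k-1\le b$ junctions. Lemma~\ref{lem:ladder}, applied within one branch to the empty sequence, gives $\alpha\ge L-\ln4$.

A second instance has stages $j=0,\dots,k$. In stage $j$, split the spine into $2^j$ equal parts. Extend each part along the branch at its left end to length $m$, and issue a batch of worth one on it. The paths of one stage are edge-disjoint.

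Let $x_j$ be the total intake of stage $j$. Competitiveness gives $\sum_{i\le j}x_i\ge2^j$. Averaging the scaled load over the spine gives $\sum_i2^{-i}x_i\le\alpha$. Therefore
\[
k+1\le\sum_{j=0}^k2^{-j}\sum_{i\le j}x_i\le2\alpha .
\]
The two bounds together prove the theorem.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
For small requests on lines with arbitrary capacities, the optimal competitive ratio is $\Theta(1+\ln(M\bar p/m))$, and posted prices attain it. As $M\bar p/m$ grows, the leading constant is one when $m$ is subpolynomial in $M\bar p/m$, and two when $m$ is superpolynomial. On other networks, the worst-case order increases by the logarithm of the number of junctions that a path of $m$ edges can cross. When $m$ is a fixed positive power of $M\bar p/m$, our bounds place the leading constant strictly between one and two, and its exact value remains open. It is also open whether cell prices can be combined with the system-level costs of~\cite{cao} when $m>1$.

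\begin{thebibliography}{99}

\bibitem{cao}
Y.~Cao, S.~Yu, X.~Tan, and D.~H.~K. Tsang, ``Competitive analysis of online path selection: Impacts of path length, topology, and system-level costs,'' arXiv:2407.05239, 2024.

\bibitem{sun}
B.~Sun, L.~Yang, M.~Hajiesmaili, A.~Wierman, J.~C.~S. Lui, D.~Towsley, and D.~H.~K. Tsang, ``The online knapsack problem with departures,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol.~6, no.~3, 2022.

\bibitem{aap}
B.~Awerbuch, Y.~Azar, and S.~Plotkin, ``Throughput-competitive on-line routing,'' in \emph{Proc. IEEE FOCS}, 1993.

\bibitem{bn}
N.~Buchbinder and J.~Naor, ``Online primal-dual algorithms for covering and packing,'' \emph{Math. Oper. Res.}, vol.~34, no.~2, 2009.

\bibitem{ekbatani}
F.~Ekbatani, Y.~Feng, I.~Kash, and R.~Niazadeh, ``Online job assignment,'' arXiv:2506.06893, 2025.

\bibitem{chen}
X.~Chen, S.~Wang, B.~Zhou, and Y.~Zhou, ``Online bipartite matching with reusable capacity under non-stationary rewards,'' arXiv:2608.18130, 2026.

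\bibitem{bhs}
U.~T. Bachmann, M.~M. Halld\'orsson, and H.~Shachnai, ``Online selection of intervals and $t$-intervals,'' \emph{Inf. Comput.}, vol.~233, 2013.

\bibitem{bk}
A.~Borodin and C.~Karavasilis, ``Any-order online interval selection,'' arXiv:2303.06127, 2023.

\bibitem{cmt}
S.~Chawla, J.~B. Miller, and Y.~Teng, ``Pricing for online resource allocation: Intervals and paths,'' arXiv:1708.00043, 2017.

\bibitem{bsw}
P.~Bonsma, J.~Schulz, and A.~Wiese, ``A constant factor approximation algorithm for unsplittable flow on paths,'' arXiv:1102.3643, 2011.

\bibitem{fs}
Y.~Freund and R.~E. Schapire, ``A decision-theoretic generalization of on-line learning and an application to boosting,'' \emph{J. Comput. Syst. Sci.}, vol.~55, no.~1, 1997.

\bibitem{littlestone}
N.~Littlestone, ``Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm,'' \emph{Mach. Learn.}, vol.~2, 1988.

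\bibitem{bq}
M.~O. Ball and M.~Queyranne, ``Toward robust revenue management: Competitive analysis of online booking,'' \emph{Oper. Res.}, vol.~57, no.~4, 2009.

\end{thebibliography}

\end{document}
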